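# Computing the posterior of locally identifiable mass-action reaction networks at polylogarithmic cost

Claude

*Autonomous unpublished manuscript*

## Abstract

Warne, Baker and Simpson bound the cost of estimating the posterior distribution function of reaction rates, with uniform error $h$, by $O(h^{-2-(\gamma-\beta)/\alpha}\log h^{-1})$, where $\alpha$ and $\beta<\gamma$ are convergence and cost exponents. For mass-action networks we replace the power of $h^{-1}$ by a power of its logarithm, uniformly in the system size $V$. We consider exact, possibly partial, observations at fixed times and a uniform prior on a box. We assume that the total population grows at most at a linear rate and that, near the data, all reactions are active and the rate equations identify the parameters locally. A deterministic algorithm then reaches error $h$ in $O(\log^\kappa(V/(h\,p(y))))$ operations, where $p(y)$ is the evidence and $\kappa$ depends only on the network. For typical data this is $O(\log^\kappa(V/h))$. The algorithm uses the propensity formulas. For typical data, a variant that uses only simulations needs $h^{-2}$ of them, up to logarithms. We also prove a lower bound for simulation-only methods, valid for large $V$ and parameters in the interior of the box.

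# Author Summary

Inferring reaction rates by simulation becomes expensive when high accuracy is required or when there are many molecules. We show that, for a broad class of networks, both difficulties can be removed together. The key fact is that moment equations of logarithmic order determine the probability of the data almost exactly. The results are mathematical guarantees, and we report no numerical experiments.

# Introduction

The likelihood of a discretely observed reaction network is rarely available in closed form. Approximate Bayesian computation (ABC) avoids it by simulating data and retaining the parameters whose simulations fall within a threshold $\epsilon$ of the observations.

Warne, Baker and Simpson [1] combine a geometric sequence of thresholds by multilevel Monte Carlo, following Giles et al. [2]. They assume a bias of order $\epsilon^\alpha$, a strong error of order $\epsilon^\beta$, and a cost of order $\epsilon^{-\gamma}$ per coupled pair of samples. For $\beta<\gamma$, their main result (Equation (25) of [1]) is that the posterior cumulative distribution function (CDF) can be estimated with uniform root mean squared error (RMSE) $O(h)$ at cost

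$$O\big(h^{-2-(\gamma-\beta)/\alpha}\log h^{-1}\big).\tag{1}$$

Later work gave other couplings [3], a sequential Monte Carlo version with a bound of the same type [4], and multifidelity variants [5]. Rare event methods [6] and guided processes [7] make close matches to the data cheaper. All of these retain the Monte Carlo factor $h^{-2}$. In addition, one exact Gillespie path [8] contains of order $V$ reactions.

Deterministic methods have a different limitation. The finite state projection [9] converges rapidly for a fixed system, but its state space grows as a power of $V$. The linear noise approximation [10], higher terms of the system size expansion [11] and moment closures [12, 13] have costs independent of $V$, but leave a bias at any fixed order. A recent simulation-free form of ABC screens parameters with constraints derived from the master equation [14]. We know of no cost bound for these methods that is polylogarithmic in both $V$ and $h^{-1}$.

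We prove such a bound for mass-action networks under growth, activity and local identifiability conditions (Theorem 1). Uniformity in $V$ is the substance of the result. For one fixed system, exact matching already gives cost $O(h^{-2})$ and state truncation gives a polylogarithmic cost, but the constants in both contain powers of $V$. Theorems 2 and 3 give upper and lower bounds when only simulation is allowed. Unlike (1), our results are specific to reaction networks. They do not assume any convergence rate or coupling.

The building blocks are known: the sinc kernel of density estimation [15], closure by discarding high centered moments [12], restriction of the prior through decreasing thresholds [3], and the majorant norms of the Cauchy–Kovalevskaya theorem. The new step is a proof that the kernel and the closure converge geometrically to the exact likelihood, uniformly in $V$ (Proposition 1).

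# Methods

We describe the model, derive the approximation and state the results. Complete proofs are in Appendices S1–S4. Throughout, $|\cdot|$ is the maximum norm of a vector or the volume of a set.

## Mass-action networks

There are $N$ species and $M$ reactions. Reaction $j$ consumes $\nu^-_{ij}$ molecules of species $i$, has order $\sum_i\nu^-_{ij}$, and changes the state $X$ by $\nu_j\in\mathbb Z^N$. Let $q$ be the larger of $2$ and the highest order. At system size $V\ge2$, reaction $j$ has propensity $Vb_j^V(X/V)$, where

$$b_j^V(z)=\theta_j\prod_{i=1}^N\prod_{l=0}^{\nu^-_{ij}-1}\Big(z_i-\frac lV\Big),\qquad b_j(z)=\theta_j\prod_{i=1}^Nz_i^{\nu^-_{ij}}.$$

This is the model of [1] in the classical scaling [16]. The initial state is $Vz_0\in\mathbb N^N$, with $z_0\in[0,1]^N$. The reaction rate equations are

$$\dot z=\sum_jb_j(z)\nu_j,\qquad z(0)=z_0 .$$

We write $\bar b_j(t)=b_j(z(t))$ and $\xi(t)=X(t)/V-z(t)$.

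## The inference problem

We observe $Y_k=HX(t_k)$ at times $0<t_1<\dots<t_{N_t}=T$. Here $H$ is a $d\times N$ matrix, $d\ge1$, such that the vectors $H\nu_j$ generate the lattice $\mathbb Z^d$. Observation of any set of species that are not all constant has this form, after choosing a basis of the lattice generated by their jumps. Put

$$D=dN_t,\qquad Y=(Y_1,\dots,Y_{N_t}),\qquad\phi(\theta)=(Hz(t_1),\dots,Hz(t_{N_t})).$$

As in the examples of [1], the prior is uniform on a compact box $\Theta\subset[0,\infty)^M$ of positive volume. For data $y$, define

$$L(\theta)=\mathbb P_\theta(Y=y),\qquad G(s)=\frac1{|\Theta|}\int_{\Theta\cap\{\theta\le s\}}L(\theta)\,d\theta,\qquad p(y)=G(\infty).$$

We assume $p(y)>0$. The target is the exact posterior CDF, $F=G/p(y)$. Arithmetic operations, comparisons and elementary functions of real numbers have unit cost.

## A moment-based approach to inference

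### Derivation

Fix an integer $n\ge1$ and a large constant $B$, and set

$$\rho=B\sqrt{n/V},\qquad\mu=B^{-1}\sqrt{n/V},\qquad\text{so that }V\rho\mu=n.\tag{2}$$

First, we replace the acceptance indicator of ABC by a signed kernel:

$$K(x)=\frac1{(2\pi)^d}\int_{|v|\le\mu}e^{\mathrm iv\cdot x}\,dv=\prod_{l=1}^d\frac{\sin\mu x_l}{\pi x_l},\qquad\bar L_n(\theta)=\mathbb E_\theta\prod_kK(Y_k-y_k).\tag{3}$$

Second, we approximate this expectation by moment equations. For a function $g(\xi)$, let $S_jg(\xi)=g(\xi+\nu_j/V)$ and $\partial_j=\nu_j\cdot\nabla$. The generator of $\xi(t)$ is

$$\mathcal A_0(t)g=\sum_j\Big[Vb_j^V(z(t)+\xi)\,(S_jg-g)-\bar b_j(t)\,\partial_jg\Big].$$

It maps polynomials to polynomials. Let $\Pi_n$ delete the terms of total degree above $n$ from a power series in $\xi$, and put $K_k(\xi)=K\big(VH(z(t_k)+\xi)-y_k\big)$. Define polynomials $g(t)=g(t,\cdot)$ backwards in time by

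$$g(T)=1,\qquad g(t_k-)=\Pi_n[K_k\,g(t_k)],\qquad\dot g=-\Pi_n\mathcal A_0\,g\ \text{ between observations}.\tag{4}$$

Our approximation of the likelihood is $L_n(\theta)=g(0,0)$. Equation (4) is the adjoint of the moment equations of $\xi$, closed at order $n$. It has $O(n^N)$ unknowns for every $V$.

### Assumptions

Fix $\eta\in(0,1]$ and an integer $0\le r\le M$. The parameters that roughly fit the data are

$$\Theta_\eta=\{\theta\in\Theta:|\phi(\theta)-y/V|\le\eta\}.$$

1. *Growth.* There is $w\in(0,\infty)^N$ with $w\cdot\nu_j\le0$ for every reaction of order at least two.
2. *Activity.* $\bar b_j(t_k)\ge\eta$ for all $j$, $k$ and $\theta\in\Theta_\eta$.
3. *Rank.* At each $\theta\in\Theta_\eta$, the Jacobian of $\phi$ has at least $r$ singular values that are at least $\eta$.

Assumption 3 is empty when $r=0$, and expresses local identifiability when $r=M$. The posterior may have several modes.

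Positive constants $c$, $C$ may change from line to line. They depend on the network, $H$, $\Theta$, the observation times and $\eta$, but never on $V$, $z_0$, $y$, $n$ or $h$. The algorithms take such constants as tuning parameters.

We call the data *typical* if

$$p(y)\ge\eta V^{-(D+M)/2}.\tag{5}$$

Under Assumption 1, data generated from the prior and the model violate (5) with a probability that tends to zero with $\eta$, uniformly in $V$ (Appendix S1).

### Theoretical performance gain

**Proposition 1.** *Under Assumptions 1 and 2 there is a constant $B$ such that, for $\theta\in\Theta_\eta$ and every $n\ge1$ with $\rho\le1$,*

$$|L(\theta)-\bar L_n(\theta)|+|L(\theta)-L_n(\theta)|\le CV^{-D/2}e^{-cn}.$$

*Moreover, $L\le CV^{-D/2}$ on $\Theta$ for all $V\ge2$.*

**Theorem 1.** *Suppose Assumptions 1–3 hold and $0<h\le1/2$. Algorithm 2 is deterministic and returns $\hat F$ with $\sup_s|\hat F(s)-F(s)|\le h$. Constructing $\hat F$ and evaluating it at a point take at most*

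$$C\,V^{(M-r)/2}\,\log^{\kappa}\!\Big(\frac{V}{h\,p(y)}\Big)\quad\text{operations},\qquad\kappa=N+q(M+1).$$

*In particular, if $r=M$ and the data are typical, the cost is $O(\log^\kappa(V/h))$.*

The exponent $\kappa$ does not depend on the number of observations. The next result keeps the likelihood-free character of [1].

**Theorem 2.** *Suppose Assumptions 1–3 hold with $r=M$, the data are typical, and $0<h\le1/2$. Algorithm 3 accesses the kinetics only through simulated copies of $Y$. It attains $\mathbb E\sup_s|\hat F(s)-F(s)|^2\le h^2$ with at most*

$$C\,h^{-2}\min\{V,\log(V/h)\}^{D+M}\quad\text{simulations}.$$

A likelihood-free method should be accurate for whichever simulator it is given. This requirement forces the factor $h^{-2}$.

**Theorem 3.** *In the setting of Theorem 2, suppose also that $\Theta_\eta$ is at distance at least $\eta$ from the boundary of $\Theta$, that $V\ge C$, and that $h\le c$. There is a second simulator, differing from the first by a smooth reparametrization of $\theta_1$ close to the identity, with the following property. Suppose an algorithm accesses the kinetics only by simulating paths, with adaptively chosen parameters, initial states and durations. If it has uniform RMSE at most $h$ for the posterior CDF of each simulator, then with the first it simulates at least $cVh^{-2}/\log V$ reactions in expectation.*

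Since a complete path contains of order $V$ reactions, Theorem 2 is optimal up to logarithms.

## The algorithms

Let $K_0$ be a Lipschitz constant of $\phi$ on $\Theta$. Let $\rho_0\le\min\{1,\operatorname{diam}\Theta\}$ be a sufficiently small constant, and let $C_0,c_0$ be the constants in (11) below.

**Algorithm 1** Multilevel localization, for $\rho\le\rho_0$

1. Start with the single box $\Theta$ at level $\ell=0$. Put $\epsilon_\ell=2^{-\ell}\operatorname{diam}\Theta$.
2. At the center of each current box, compute $\hat\phi$ with $|\hat\phi-\phi|\le\rho$. Keep the box if $|\hat\phi-y/V|\le(K_0+2)\epsilon_\ell$.
3. If $\epsilon_{\ell+1}\ge\rho$, bisect all sides of the kept boxes, increase $\ell$ and return to line 2. Otherwise return the union $\mathcal R$ of the kept boxes.

**Algorithm 2** Deterministic computation of the posterior CDF

1. Set $n=\lceil\log V\rceil$.
2. If $\rho\le\rho_0$, run Algorithm 1 using the rate equations. On each returned box, let $\hat L$ be the tensor Chebyshev interpolant of $L_n$, of degree $\lceil Cn\rceil$ in each variable. Put $\hat L=0$ elsewhere.
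3. If $\rho>\rho_0$, truncate the master equation to $\{x:w\cdot x\le Cn\}$. Let $\hat L$ be the interpolant on $\Theta$, of degree $\lceil Cn^q\rceil$, of the resulting likelihood.
4. Define $\hat G$ as $G$, with $\hat L$ in place of $L$. If $C_0e^{-c_0n}\le h\hat G(\infty)/2$, return $\hat F=\hat G/\hat G(\infty)$. Otherwise double $n$ and return to line 2.

**Algorithm 3** Likelihood-free variant

1. Set $n=\lceil C\log(V/h)\rceil$ and $J=\lceil Ch^{-2}\min\{n,V\}^{D+M}\rceil$.
2. If $\rho>\rho_0$, set $\mathcal R=\Theta$ and use $\mu=\pi$ in (3). Otherwise run Algorithm 1 with $\hat\phi=Y/V$ from one simulation per center. Return $\hat F=0$ if some level keeps no boxes or more than $C$ boxes.
3. Draw $J$ independent parameters uniformly from $\mathcal R$ and simulate $Y$ at each. Assign the weights $W=|\mathcal R||\Theta|^{-1}\prod_kK(Y_k-y_k)$.
4. Let $\hat G(s)$ be the sample mean of $W\mathbb 1\{\theta\le s\}$. Return $\hat G/\hat G(\infty)$ clipped to $[0,1]$, or $0$ if $\hat G(\infty)\le0$.

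# Results

We verify the assumptions for three models studied in [1]. Take $z_0$ fixed and $\Theta\subset(0,\infty)^M$. By compactness, Assumptions 2 and 3 hold for all data, with a single $\eta$, if every $\bar b_j(t_k)$ is positive and the Jacobian has rank at least $r$ throughout $\Theta$.

## Degradation and degradation/production

Assumption 1 is empty for these models, and all rates are positive when $z_0>0$. For degradation, $z(t)=z_0e^{-\theta_1t}$, so $r=M=1$.

With production, $z(t)=z_\infty+(z_0-z_\infty)e^{-\theta_1t}$, where $z_\infty=\theta_2/\theta_1$. The gradient in the coordinates $(\theta_1,z_\infty)$ is

$$\big(-t(z_0-z_\infty)e^{-\theta_1t},\ 1-e^{-\theta_1t}\big).$$

The function $t/(e^{\theta_1t}-1)$ is strictly decreasing. Two observation times therefore give $r=M=2$, provided $z_\infty\ne z_0$ on $\Theta$.

## Michaelis–Menten kinetics

Consider $S+E\rightleftharpoons ES\to P+E$, started with positive amounts of $S$ and $E$ only, and observe $S$ and $P$. Assumption 1 holds with $w=(1,1,1,1)$, and all rates are positive for $t>0$.

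Suppose the derivative of $(z_S,z_P)$ in a parameter direction $u$ vanishes on $[0,T]$. By the conservation laws, so does the derivative of $z$. Differentiating the rate equations gives

$$u_3z_{ES}\equiv0,\qquad u_1z_Sz_E\equiv u_2z_{ES}.$$

Setting $t=0$ gives $u_1=0$, and then $u=0$.

By compactness, the supremum over $t$ of this derivative is bounded away from zero for $\theta\in\Theta$ and $|u|=1$. The derivative is uniformly Lipschitz in $t$, so $r=M=3$ for every sufficiently fine observation grid on $[0,T]$. For such a grid and typical data, the posterior CDF of this nonlinear model costs $O(\log^{12}(V/h))$ operations. By Proposition 1, rejection sampling needs at least $cV^{N_t}$ simulations on average for one exact match, whatever the proposal on $\Theta$.

# Conclusion

For mass-action networks satisfying Assumptions 1–3 with $r=M$, and for typical data, the bound (1) can be replaced by a power of $\log(V/h)$. With simulation alone, the excess exponent $(\gamma-\beta)/\alpha$ can still be removed at the price of logarithms.

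We have not estimated the constants, which may grow quickly with the time horizon, the number of observations and the size of the network. The exponent $\kappa$ grows with $N$ and $M$. Systems in which some species stay at low copy number as $V$ grows are generally excluded by Assumption 2. We do not know whether the factor $V^{(M-r)/2}$ can be removed when the parameters are not identifiable.

# Supporting Information

## S1. Concentration and localization

Solutions of the rate equations stay nonnegative, and Assumption 1 gives $w\cdot\dot z\le C(1+w\cdot z)$. They are therefore uniformly bounded on $[0,T]$. The vector field is polynomial. By compactness, $z$ extends holomorphically in $(\theta,t)$ to a fixed complex neighborhood of $\Theta\times[0,T]$, where it and its first two derivatives are uniformly bounded.

The first lemma is a standard quantitative law of large numbers.

**Lemma 1.** *Under Assumption 1, for $\theta\in\Theta$, $0<u\le1$ and $R>0$,*

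$$\mathbb P\Big(\sup_{t\le T}|\xi(t)|\ge u\Big)\le Ce^{-cVu^2},\qquad\mathbb P\Big(\sup_{t\le T}w\cdot X(t)>R\Big)\le e^{CV-cR}.$$

*Proof.* Stop the process when $|\xi|$ first reaches $1$. Until then all propensities are at most $CV$, and the drift of $\xi$ is at most $C(|\xi|+1/V)$. Let $\mathcal M_j$ be the stopped, compensated count of reaction $j$. Gronwall's inequality gives, up to the stopping time,

$$\sup|\xi|\le\frac CV\Big(1+\max_j\sup|\mathcal M_j|\Big).$$

The exponential martingale of a counting process gives $\mathbb P(\sup|\mathcal M_j|\ge x)\le2e^{-\lambda x+CV\lambda^2}$ for $0<\lambda\le1$. Take $x=cVu$, and let $\lambda$ be a small multiple of $u$. This proves the first bound when $Vu\ge C$, and it is trivial otherwise.

For the second bound, put $f(t,x)=\exp(e^{-at}w\cdot x)$. Only reactions of order at most one increase $w\cdot x$. Hence the generator of $X$ applied to $f$ is at most $Ce^{-at}(V+w\cdot x)f$. With $a=C$, the process $e^{-CVt}f(t,X(t))$ is a nonnegative local supermartingale with initial value at most $e^{CV}$. The maximal inequality gives the bound, and also excludes explosion. ∎

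**Typical data.** For $R\ge1$, Lemma 1 implies $\mathbb P_\theta(|Y-V\phi(\theta)|>R\sqrt V)\le Ce^{-cR}$. Use the first bound for $R\le C\sqrt V$, and the second for larger $R$.

Cover $\Theta$ by $CV^{M/2}$ boxes of diameter $V^{-1/2}$. This shows that at most $CR^DV^{(D+M)/2}$ possible data vectors lie within $R\sqrt V$ of $V\phi(\Theta)$. Thus (5) fails with probability at most $Ce^{-cR}+C\eta R^D$, with constants independent of $\eta$. Taking $R=\eta^{-1/(2D)}$ proves the statement following (5).

**Lemma 2.** *Under Assumptions 1 and 3, for any $0<\rho\le\rho_0$, Algorithm 1 keeps at most $C\epsilon_\ell^{-(M-r)}$ boxes at level $\ell$. Its output satisfies $\mathcal R\subset\Theta_\eta$, and $L\le Ce^{-cV\rho^2}$ outside $\mathcal R$.*

*Proof.* A box containing a point with $|\phi-y/V|\le\rho$ is always kept. Lemma 1 therefore gives the bound outside $\mathcal R$. Every point of a kept box satisfies $|\phi-y/V|\le(2K_0+3)\epsilon_\ell$. At the last level $\epsilon_\ell<2\rho$, so $\mathcal R\subset\Theta_\eta$ if $\rho_0$ is small.

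The levels with $(2K_0+3)\epsilon_\ell>\eta$ contain $O(1)$ boxes. At any other level, the kept centers lie in $\Theta_\eta$. Divide $\Theta$ into $O(1)$ convex cells on which the Jacobian varies by at most $\eta/2$ in Euclidean operator norm.

In a cell containing a kept center, let $E$ be the span of the $r$ leading right singular vectors of the Jacobian at that center. If two points of the cell differ by $u+u'$, with $u\in E$ and $u'\perp E$, then

$$|\phi(\theta)-\phi(\theta')|_2\ge\eta|u|_2-\tfrac\eta2(|u|_2+|u'|_2).$$

So two kept centers with $|u'|_2\le\epsilon_\ell$ are within $C\epsilon_\ell$ of each other. Distinct centers are at least $c\epsilon_\ell$ apart. Cover the projection of the cell onto $E^\perp$ by $C\epsilon_\ell^{-(M-r)}$ sets of diameter $\epsilon_\ell$. Each set receives $O(1)$ kept centers, which proves the count. ∎

## S2. Geometric convergence of the likelihood approximation

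For a power series $g=\sum_ag_a\xi^a$, put $\|g\|=\sum_a|g_a|\rho^{a_1+\dots+a_N}$. This norm is submultiplicative, is not increased by $\Pi_n$, and bounds $|g(\xi)|$ for $|\xi|\le\rho$. For $B\ge1$,

$$|(g-\Pi_ng)(\xi)|\le B^{-n/2}\|g\|\qquad\text{when }|\xi|\le\rho/\sqrt B.\tag{6}$$

We assume $\rho\le1$ and $B\ge\pi$, so that $\mu\le\rho$ and $1/V\le\rho$. Until $B$ is fixed in Lemma 4, **all constants are independent of $B$**.

For $v\in\mathbb R^d$, let $\omega_j=e^{\mathrm iv\cdot H\nu_j}$ and $e_j(t,\xi)=b_j^V(z(t)+\xi)-\bar b_j(t)$. Define

$$\psi_v=V\sum_j\bar b_j(\omega_j-1),\qquad\mathcal A_v=V\sum_j\Big\{\bar b_j\big[\omega_j(S_j-1)-V^{-1}\partial_j\big]+e_j\,(\omega_jS_j-1)\Big\}.$$

For $v=0$ this agrees with the earlier definition. Applying the generator of $X$ shows that $e^{\mathrm iv\cdot HX(t)}g(t,\xi(t))$ has drift

$$e^{\mathrm iv\cdot HX(t)}\,(\dot g+\psi_vg+\mathcal A_vg)(t,\xi(t)).\tag{7}$$

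**Lemma 3.** *If $g$ is a polynomial of degree at most $n$, then*

$$\|\mathcal A_vg\|\le CV\rho\,(\mu+|v|)\,\|g\|.$$

*In particular $\|\mathcal A_0g\|\le Cn\|g\|$. These bounds also hold for $(\theta,t)$ in the complex neighborhood of Appendix S1.*

*Proof.* On polynomials of degree at most $n$, the operator $V^{-1}\partial_j$ has norm at most $Cn/(V\rho)=C\mu$. Since $S_j=\exp(V^{-1}\partial_j)$ and $\mu\le1$,

$$\|S_j-1\|\le C\mu,\qquad\|S_j-1-V^{-1}\partial_j\|\le C\mu^2.$$

Also $|\omega_j-1|\le C|v|$. The square bracket in $\mathcal A_v$ equals $(\omega_j-1)(S_j-1)+(S_j-1-V^{-1}\partial_j)$, so its norm is at most $C\mu(\mu+|v|)$. Similarly, $\|\omega_jS_j-1\|\le C(\mu+|v|)$.

The polynomial $e_j$ has bounded degree, bounded coefficients and constant term $O(1/V)$. Hence $\|e_j\|\le C\rho$. Combine these bounds with $\mu\le\rho$. Only the boundedness of $\theta$ and $z$ was used. ∎

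For $\mathbf v=(v_1,\dots,v_{N_t})\in[-\pi,\pi]^D$, let $\varphi(\mathbf v)=\mathbb E\,e^{\mathrm i\mathbf v\cdot Y}$. Let $\varphi_n(\mathbf v)$ be the value $g(0,0)$ obtained from (4) when $K_k$ is replaced by

$$E_k(\xi)=\exp\big(\mathrm iVv_k\cdot H(z(t_k)+\xi)\big).$$

**Lemma 4.** *Under Assumptions 1 and 2, if $B$ is a sufficiently large constant, then for $\theta\in\Theta_\eta$ and $n\ge1$ with $\rho\le1$:*

*(a) if $|\mathbf v|\le\mu$, then $|\varphi(\mathbf v)-\varphi_n(\mathbf v)|\le e^{-n}$;*

*(b) if, for some $m$, $|v_m|\ge B\rho$ and $|v_k|\le\mu$ for all $k>m$, then $|\varphi(\mathbf v)|\le e^{-n}$.*

*Proof.* Let $\sigma$ be the first time at which $|\xi|\ge\rho/(2\sqrt B)$. Jumps of $\xi$ are at most $C/V$, while $V\rho/\sqrt B\ge\sqrt B$. For large $B$ we therefore have $|\xi(t)|\le\rho/\sqrt B$ for all $t\le\sigma$. By Lemma 1,

$$\mathbb P(\sigma\le T)\le Ce^{-cBn}.\tag{8}$$

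(a) If $|v_k|\le\mu$, then $\|E_k\|\le e^{CV\mu\rho}=e^{Cn}$. Lemma 3 and Gronwall's inequality give $\|g(t)\|\le e^{Cn}$ on $[0,T]$. Define

$$\chi(t)=\prod_{t_k\le t}e^{\mathrm iv_k\cdot Y_k},\qquad U(t)=\chi(t)\,g(t,\xi(t)).$$

Then $U(0)=\varphi_n(\mathbf v)$ and $\mathbb EU(T)=\varphi(\mathbf v)$. Also $|U(t)|\le e^{Cn}$ for $t\le\sigma$.

By (4) and (7), the drift of $U$ between observations is $\chi\,[(1-\Pi_n)\mathcal A_0g](\xi)$. Almost surely no reaction occurs at $t_k$, and the jump of $U$ there is

$$\chi(t_k-)\,\big[(1-\Pi_n)(E_kg(t_k))\big](\xi(t_k)).$$

Up to time $\sigma$, (6) bounds the drift and each of these jumps by $e^{Cn}B^{-n/2}$. The propensities are bounded before $\sigma$, so Dynkin's formula gives

$$|\mathbb EU(T\wedge\sigma)-U(0)|\le e^{Cn}B^{-n/2}.$$

Since $|U(T)|=1$, (8) gives $|\mathbb EU(T)-\mathbb EU(T\wedge\sigma)|\le e^{Cn-cBn}$. The sum of the two errors is at most $e^{-n}$ for large $B$.

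(b) Each unit vector of $\mathbb Z^d$ is an integer combination of the $H\nu_j$. Hence, for $v\in[-\pi,\pi]^d$,

$$|v|^2\le C\sum_j|\omega_j-1|^2=2C\sum_j(1-\operatorname{Re}\omega_j).$$

By Assumption 2 there is a constant $\tau>0$ such that all $\bar b_j\ge\eta/2$ on $[t_m-\tau,t_m]$. Take $\tau$ smaller than $t_1$ and every gap between observations. On this interval,

$$\operatorname{Re}\psi_{v_m}\le-2\Lambda,\qquad\text{where }\Lambda=cV|v_m|^2\ge cB^4n.$$

Since $\mu\le\rho\le|v_m|/B$, Lemma 3 gives $\|\mathcal A_{v_m}\|\le CV|v_m|^2/B$ on polynomials of degree at most $n$. For large $B$ this is at most $\Lambda$.

Define $g$ and $U$ on $[t_m,T]$ as in (a). The bounds there remain valid, because $g$ involves only the $v_k$ with $k>m$. Extend $g$ continuously to $[t_m-\tau,t_m)$ by

$$\dot g+\psi_{v_m}g+\Pi_n\mathcal A_{v_m}g=0,$$

and on this interval put $U(t)=\chi(t)e^{\mathrm iv_m\cdot HX(t)}g(t,\xi(t))$. Then $U$ almost surely has no jump at $t_m$. Factoring out the scalar $\exp\int_t^{t_m}\psi_{v_m}$ and applying Gronwall's inequality gives

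$$\|g(t)\|\le e^{Cn-\Lambda(t_m-t)}.\tag{9}$$

By (6), (7) and (9), the drift of $U$ on this interval, before $\sigma$, is at most $B^{-n/2}\Lambda e^{Cn-\Lambda(t_m-t)}$ in modulus. Its integral is at most $e^{Cn}B^{-n/2}$.

Apply Dynkin's formula from $t_m-\tau$ to $T\wedge\sigma$ on the event $\{\sigma>t_m-\tau\}$. Bound the initial value by (9) and the exceptional events by (8). This gives

$$|\varphi(\mathbf v)|\le e^{Cn}\big(e^{-\Lambda\tau}+B^{-n/2}+e^{-cBn}\big),$$

which is at most $e^{-n}$ for large $B$. ∎

From now on $B$ is fixed, and constants may depend on it.

**Proof of Proposition 1.** Let $\theta\in\Theta_\eta$. We first show that

$$|\varphi(\mathbf v)|\le Ce^{-cV|\mathbf v|^2}\qquad\text{on }[-\pi,\pi]^D.\tag{10}$$

Choose $m$ to maximize $(2B^3)^m|v_m|$. Then $|v_m|\ge c|\mathbf v|$, and $|v_k|\le|v_m|/(2B^3)$ for $k>m$. Put $n'=\lfloor V|v_m|^2/B^4\rfloor$. If $n'=0$, (10) is trivial.

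Otherwise, let $\rho',\mu'$ be given by (2) with $n'$ in place of $n$. Then $|v_m|/2\le B\rho'\le|v_m|$. It follows that $\rho'\le\pi/B\le1$ and $\mu'=\rho'/B^2\ge|v_m|/(2B^3)$. Lemma 4(b) gives $|\varphi(\mathbf v)|\le e^{-n'}$, which proves (10).

Since $Y-y\in\mathbb Z^D$, Fourier inversion gives

$$L(\theta)=(2\pi)^{-D}\int_{[-\pi,\pi]^D}e^{-\mathrm i\mathbf v\cdot y}\varphi(\mathbf v)\,d\mathbf v .$$

By (10), $L\le CV^{-D/2}$ on $\Theta_\eta$. Outside $\Theta_\eta$, Lemma 1 gives $L\le Ce^{-cV}$.

Restricting the integral to $|\mathbf v|\le\mu$ produces $\bar L_n$. By (10), the change is at most $CV^{-D/2}e^{-cn}$.

Replacing $\varphi$ by $\varphi_n$ in the restricted integral produces $L_n$. Indeed, (4) is linear in each multiplier, and

$$K_k=(2\pi)^{-d}\int_{|v_k|\le\mu}e^{-\mathrm iv_k\cdot y_k}E_k\,dv_k.$$

By Lemma 4(a), this second change is at most $\mu^De^{-n}\le CV^{-D/2}e^{-n/2}$. ∎

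## S3. Cost of the deterministic algorithm

We use the following facts about Chebyshev interpolation [17, Chapters 4, 8 and 15], applied in each variable. Let $f$ be holomorphic and bounded by $A$ on the product of the Bernstein ellipses of parameter $2$ around the sides of a box. Its tensor interpolant of degree $m\ge2$ in each variable has uniform error at most $CA2^{-m}$. Errors in the nodal values are amplified by at most $(C\log m)^M$. The coefficients, and the integral over any sub-box, can be computed from the nodal values in $O(m^{M+1})$ operations.

We show that, for each $n\ge\log V$, lines 2–3 of Algorithm 2 produce

$$\sup_\Theta|\hat L-L|\le C_0e^{-c_0n}\quad\text{at cost at most }CV^{(M-r)/2}n^\kappa.\tag{11}$$

**Large systems ($\rho\le\rho_0$).** We first show that one value $L_n(\theta)$ can be computed to accuracy $e^{-2n}$ in $O(n^{N+2})$ operations.

By Lemma 3, the propagator of the linear equation in (4) is holomorphic in time on discs of a fixed radius, with norm at most $e^{Cn}$. Also $\|K_k\|\le e^{Cn}$. Divide $[0,T]$ into $O(1)$ steps shorter than half that radius, with the observation times among the endpoints. Use Taylor's method of order $m$, first forwards for $z$ and then backwards for $g$.

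By Cauchy's estimate, the error in $z$ is at most $C2^{-m}$, and the truncation error in each propagator is at most $2^{-m}e^{Cn}$. Since $V\le e^n$, both $\mathcal A_0$ and $K_k$ are Lipschitz in $z$ with constant at most $e^{Cn}$. The total error is therefore at most $2^{-m}e^{Cn}$, and $m=O(n)$ suffices.

The operations per step are as follows.

- The time-Taylor coefficients of $z$, $\bar b_j$ and $e_j$ follow from power series multiplication in $O(n^2)$ operations.
- Applying $S_j$ and $\partial_j$ to one time coefficient of $g$ costs $O(n^{N+1})$. There are $O(n)$ such coefficients.
- The recursion for these coefficients needs $O(n^2)$ multiplications by polynomials of bounded degree. Each costs $O(n^N)$.
- $K_k$ is a product of $d$ univariate series in linear forms of $\xi$. Their coefficients are elementary integrals by (3). Horner's rule applies each truncated series in $O(n^{N+1})$ operations.

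The total is $O(n^{N+2})$, as claimed.

Next consider a box returned by Algorithm 1. Its diameter is below $2\rho$, so its Bernstein ellipses lie within $C\rho$ of it. For small $\rho_0$ they lie in the complex neighborhood of Appendix S1, and $|\operatorname{Im}z(t_k)|\le C\rho$ on them. The integral in (3) then gives $\|K_k\|\le e^{CV\mu\rho}=e^{Cn}$.

Together with Lemma 3, this shows that $L_n$ is holomorphic there and bounded by $e^{Cn}$. Interpolation of degree $O(n)$ thus has error at most $Ce^{-n}$, and costs $O(n^{N+M+2})$ per box.

Since $\rho\ge V^{-1/2}$, Lemma 2 gives at most $CV^{(M-r)/2}$ boxes per level. There are $O(\log V)=O(n)$ levels, and computing each $\hat\phi$ costs $O(n^2)$. Proposition 1 bounds the remaining error on $\mathcal R$, and Lemma 2 bounds it elsewhere. As $N+M+2\le\kappa$, (11) follows.

**Small systems ($\rho>\rho_0$).** Here $V\le Cn$, and we use the finite state projection [9]. By Lemma 1, killing the process when $w\cdot X$ exceeds a large multiple of $n$ changes $L$ by at most $e^{-n}$.

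The killed generator has $O(n^N)$ states and $O(1)$ entries per row. It is linear in $\theta$, and its maximum absolute row sum is at most $Cn^q$ for $\theta$ in any fixed bounded complex set. The truncated likelihood is obtained by applying its matrix exponentials, alternating with projections onto $\{Hx=y_k\}$. It is therefore entire in $\theta$, and bounded by $e^{Cn^q}$ on the ellipses around $\Theta$.

Interpolation of degree $O(n^q)$ has error at most $e^{-n}$. At each of the $O(n^{qM})$ nodes, $O(n^q)$ terms of the exponential series give accuracy $e^{-2n}$, at cost $O(n^{N+q})$. This proves (11) with $\kappa=N+q(M+1)$.

**Proof of Theorem 1.** Put $\delta=C_0e^{-c_0n}$. By (11), $\sup_s|\hat G(s)-G(s)|\le\delta$. Whenever $\hat G(\infty)>0$,

$$\Big|\frac{\hat G(s)}{\hat G(\infty)}-F(s)\Big|\le\frac{|\hat G(s)-G(s)|+F(s)\,|\hat G(\infty)-p(y)|}{\hat G(\infty)}\le\frac{2\delta}{\hat G(\infty)}.\tag{12}$$

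The stopping rule therefore guarantees error at most $h$. The rule is met once $\delta\le hp(y)/3$, since then $\hat G(\infty)\ge2p(y)/3$. The final $n$ is thus $O(\log(V/(hp(y))))$, and the costs (11) form a geometric sum. Evaluating $\hat F$ at a point needs one polynomial integral per box, which is within the same bound. ∎

## S4. Methods that use only simulation

**Proof of Theorem 2.** Suppose first that $\rho\le\rho_0$. The localization uses $O(\log V)$ simulations. By Lemma 1, they all satisfy $|Y/V-\phi|\le\rho$, except with probability at most $Cne^{-cn}\le h^2/2$. On this exceptional event the error is at most $1$.

Condition on a localization in which all simulations are this accurate. By Lemma 2 with $r=M$, the cap on the number of boxes is not exceeded, and $|\mathcal R|\le C\rho^M$. The set $\mathcal R$ is nonempty, since otherwise $p(y)\le Ce^{-cn}$, contradicting (5). Proposition 1, Lemma 2 and (5) give

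$$\sup_s|\mathbb E\hat G(s)-G(s)|\le Ce^{-cn}\le hp(y)/16,$$

provided the constant defining $n$ is large enough.

If $\rho>\rho_0$, then $V\le Cn$. In this case $K$ is the indicator of $0$ on $\mathbb Z^d$, so $\hat G$ is unbiased.

Put $\bar n=\min\{n,V\}$. Since $|K|\le(\mu/\pi)^d$, in both cases

$$|W|\le C(\bar n/V)^{(D+M)/2}\le C\bar n^{(D+M)/2}p(y).$$

Lower orthants form a Vapnik–Chervonenkis class. For such a class with envelope $|W|$, the maximal inequality [18, Theorems 2.6.7 and 2.14.1] gives

$$\mathbb E\sup_s|\hat G(s)-\mathbb E\hat G(s)|^2\le C\,\mathbb E[W^2]/J.$$

With the stated $J$, the error $\Delta=\sup_s|\hat G(s)-G(s)|$ satisfies $(\mathbb E\Delta^2)^{1/2}\le hp(y)/8$.

Finally, $\sup_s|\hat F(s)-F(s)|\le4\Delta/p(y)$. This follows from (12) when $\Delta\le p(y)/2$, and from clipping otherwise. The mean squared error is at most $h^2/4+h^2/2\le h^2$. The number of simulations is $J+O(\log V)$, which is within the stated bound. ∎

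**Proof of Theorem 3.** We use Le Cam's two-point method [19]. In this proof take $\rho=C\sqrt{\log V/V}$, with $C$ large. For large $V$, Lemma 2 and (5) show that $O(1)$ boxes in $\Theta_\eta$, each of diameter below $2\rho$, carry half the posterior mass.

Let $[a,b]$ be the first side of $\Theta$, and $F_1$ the marginal posterior CDF of $\theta_1$. There is then an interval $I\subset[a+\eta,b-\eta]$ of length at most $2\rho$ and marginal mass at least $c$.

For $0<\delta\le\rho$, put

$$f(u)=u+\delta(u-a)(b-u).$$

For large $V$ this is an increasing bijection of $[a,b]$, with $f'=1+O(\delta)$. Given $\theta$, the second simulator runs the network at $(f(\theta_1),\theta_2,\dots,\theta_M)$. By a change of variables, its marginal posterior CDF satisfies

$$\tilde F_1(u)=F_1(f(u))+O(\delta).$$

On $I$ we have $f(u)-u\ge\eta^2\delta$. So $I$ is covered by at most $C\rho/\delta$ consecutive intervals $[u,f(u)]$, and one of them has mass at least $c\delta/\rho$. At its left endpoint,

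$$\tilde F_1(u)-F_1(u)\ge c\delta/\rho-C\delta.$$

Take $\delta=C'h\rho$ with $C'$ large. For large $V$ and small $h$ we have $\delta\le\rho$, and this difference is at least $4h$.

An algorithm with RMSE at most $h$ for both simulators now distinguishes them, with each error probability at most $1/4$. By Pinsker's inequality, the Kullback–Leibler divergence between the laws of its two transcripts is at least $1/2$.

The simulators differ only in the intensity $\lambda(t)$ of reaction 1. The second multiplies it by $\varkappa=f(\theta_1)/\theta_1\in[1,1+C\delta]$, where we set $\varkappa=1$ if $\theta_1=0$. By the likelihood ratio formula for counting processes and the chain rule over calls, the divergence of the first law from the second is

$$\mathbb E\sum_{\text{calls}}(\varkappa-1-\log\varkappa)\int\lambda(t)\,dt\ \le\ C\delta^2\,\mathbb E[\text{number of simulated reactions}].$$

The expected number of reactions is therefore at least $c\delta^{-2}\ge cVh^{-2}/\log V$. ∎
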